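\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cost}{\mathsf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Schatten-$p$ Regularized Optimal Transport Escapes\\ the Curse of Dimensionality Only at $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing a Schatten-$p$ norm of the coupling was recently proposed as a convex route to low-rank optimal transport. We study how well the regularized cost can be estimated from $n$ samples in $\R^d$. Although $p=2$ gives the parametric rate $n^{-1/2}$, we prove that every other $p\in[1,\infty)$ gives a minimax rate $n^{-\Theta_p(1/d)}$ at every sufficiently small, fixed regularization strength. For the nuclear norm, and for any convex spectral penalty with positive slope at zero, we find the exact exponent on spheres of suitable radius. The rate is $n^{-2/(d-1)}$ up to logarithms, as for unregularized transport. Even for standard Gaussians, the empirical nuclear-norm plan needs exponentially many samples to have an effective rank of the right order. We then give a convex remedy: making the penalty quadratic near zero restores the rate $n^{-1/2}$ for every $p$, with explicit constants that do not depend on the dimension.
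\end{abstract}

\section{Introduction}

A main statistical reason to regularize optimal transport (OT) is the curse of dimensionality. From $n$ samples in $\R^d$, $d\geq5$, the quadratic transport cost can only be estimated at the rate $n^{-2/d}$, up to logarithms \citep{chizat,manole}. At a fixed regularization strength, an entropic penalty improves this to $n^{-1/2}$ \citep{genevay,mena}, and so does a quadratic penalty \citep{gbn,gns}. Low-rank couplings were introduced for the same purpose \citep{forrow}, but they lead to nonconvex programs.

Maunu \citep{maunu} proposed a convex alternative, \emph{Schatten OT}. In its basic form, it penalizes the Schatten-$p$ norm of the coupling. The choice $p=2$ is quadratic regularization, and $p=1$ is the nuclear-norm relaxation of rank. That paper cites the curse of dimensionality as a motivation and defines a population version of the program. It does not determine whether the population version can be learned from samples.

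One would expect that it can. The nuclear norm of a coupling operator lies between its squared Frobenius norm and its rank, and a bound on it controls the effective rank independently of the dimension. We show that this expectation is wrong, explain why, and repair the method.

\subsection{Contributions}

\begin{itemize}
\item We classify the Schatten family. Among all $p\in[1,\infty)$, only $p=2$ avoids the curse of dimensionality (Theorem~\ref{thm:main}). The lower bounds hold for all estimators.
\item For every convex spectral penalty with positive slope at zero, we show that the exponent of unregularized OT persists (Theorem~\ref{thm:kink}). Adding a Frobenius or an entropic penalty to the nuclear norm does not restore the parametric rate (Theorem~\ref{thm:kink} and Proposition~\ref{prop:entropy}).
\item We show that the failure affects the plan itself, already when both marginals are standard Gaussian (Theorem~\ref{thm:gauss}).
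\item We prove a dimension-free $n^{-1/2}$ bound for convex spectral penalties that are smooth and quadratic near zero, assuming only bounded supports (Theorem~\ref{thm:smooth}).
\end{itemize}

\subsection{Related Work}

For unregularized OT, the $n^{-2/d}$ upper bound is due to Chizat et al.\ \citep{chizat}, and versions for manifolds appear in \citep{hsm}. Our general upper bound follows their use of the metric entropy of convex functions. Minimax lower bounds are proved in \citep{nwr,manole} by hiding a discrete testing problem at a fine scale. We use this idea together with the moment-matching method of \citep{lns,cailow}. The new difficulty is that a fixed regularizer would be expected to erase fine scales.

For divergence penalties, parametric rates are known in the entropic case \citep{genevay,mena,rigollet}. Gonz\'alez-Sanz, del Barrio and Nutz \citep{gbn} prove central limit theorems for the quadratic penalty, and Gonz\'alez-Sanz, Nutz and Stromme \citep{gns} give finite-sample bounds for divergence penalties. We claim no novelty for the parametric rate at $p=2$. These works penalize the pointwise values of the density, so they do not cover other Schatten norms.

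For low-rank OT, statistical bounds of order $n^{-1/2}$ at fixed rank appear in \citep{forrow,scetbon}, and approximation algorithms in \citep{schmidt}. The theory in \citep{maunu} concerns optimization, exact recovery in clustered examples, and Gaussian special cases. We know of no earlier sample complexity bound for the Schatten-$p$ penalty on couplings with $p\ne2$.

Positive and negative results on subsampling convex relaxations of constraint satisfaction problems are given in \citep{barak}. A one-sided subsampling inequality for the $k$-means semidefinite program, similar in spirit to our Lemma~\ref{lem:jensen}, is used in \citep{clum}. Certificates built from spherical harmonics go back to \citep{dgs}. The smoothing that we recommend is standard in reweighted least squares algorithms for rank minimization \citep{mohan}. What is new here is its statistical role.

\subsection{Notation}

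We write $\Ball_R^d$ and $\Sph_R^{d-1}$ for the centered closed ball and sphere of radius $R$ in $\R^d$, omitting $R$ when it equals one. The set of couplings is $\Pi(\mu,\nu)$. A compact operator $S$ has singular values $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ and Schatten norms $\|S\|_{S_p}$, and $\ip{S}{T}=\Tr(S^*T)$. We identify a kernel $h\in L^2(\mu\otimes\nu)$ with its integral operator from $L^2(\nu)$ to $L^2(\mu)$. A kernel is \emph{centered} if it integrates to zero in each variable. Unless stated otherwise, $c,C>0$ may depend on the penalty, $d$ and $R$, and rates hold for all sufficiently large $n$.

\subsection{Organization}

Section~\ref{sec:background} sets up the estimation problem and the smoothed penalty. Section~\ref{sec:theory} states and explains the results. Appendix~\ref{app:lemmas} contains four general lemmas, and Appendix~\ref{app:proofs} proves the theorems.

\section{Background and Method}
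\label{sec:background}

We first define spectral penalties at the population level, then the minimax risk, and finally the modified program.

\subsection{Spectral Penalties on Couplings}
\label{subsec:spectral}

Following \citep[Appendix A]{maunu}, we associate with $\pi\in\Pi(\mu,\nu)$ the operator
\[
S_\pi:L^2(\nu)\to L^2(\mu),\qquad (S_\pi g)(x)=\E_\pi[g(Y)\mid X=x].
\]
It is a contraction, and both it and its adjoint fix the constants. We write $S_\pi^\circ=S_\pi-1$, where $1$ is the constant kernel. If $\pi$ has a square-integrable density $h$ with respect to $\mu\otimes\nu$, then $S_\pi=h$. Such a density exists whenever $\|S_\pi\|_{S_2}<\infty$. For uniform measures on $n$ points, $S_\pi$ is $n$ times the usual coupling matrix.

A \emph{spectral penalty} is a continuous convex function $\phi:[0,1]\to[0,\infty)$ that vanishes exactly at $0$. Put $\Phi(S)=\sum_j\phi(\sigma_j(S))$, with $\Phi(S)=\infty$ if $S$ is not compact, and define
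\begin{equation}\label{eq:V}
V(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\ \int\cost\,d\pi+\Phi(S_\pi),\qquad \cost(x,y)=\|x-y\|^2.
\end{equation}
Note that $\Phi(S_\pi)=\phi(1)+\Phi(S_\pi^\circ)$. The choice $\phi(\sigma)=\lambda\sigma^p$ is Schatten OT with penalty $\lambda\|S_\pi\|_{S_p}^p$.

If $\mu,\nu$ are images of measures $\tilde\mu,\tilde\nu$ on other spaces, we may compute \eqref{eq:V} over $\Pi(\tilde\mu,\tilde\nu)$ with the pulled-back cost. Indeed, pushing a coupling forward composes its operator with contractions, which does not increase singular values. Conversely, lifting a coupling with conditional independence preserves its nonzero singular values.

\subsection{The Estimation Problem}

We observe $n$ independent samples from each of $\mu$ and $\nu$, with empirical measures $\mu_n,\nu_n$. The \emph{plug-in estimator} is $V(\mu_n,\nu_n)$. For a compact set $\Omega\subset\R^d$, the minimax risk is
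\[
\cM_n(\Omega)=\inf_{\widehat V}\ \sup_{\mu,\nu\text{ on }\Omega}\ \E\,|\widehat V-V(\mu,\nu)|,
\]
where the infimum is over all estimators. As in \citep{genevay,mena,gbn}, the penalty is fixed and the target is the regularized value. Regularization bias therefore plays no part in our lower bounds.

\subsection{Smoothed Schatten-$p$ Regularized OT}

For $p\ge1$ and $\delta>0$, the smoothed program is \eqref{eq:V} with
\begin{equation}\label{eq:smoothed}
\phi(\sigma)=\lambda\big((\sigma^2+\delta^2)^{p/2}-\delta^p\big).
\end{equation}
It is still convex. Its gradient requires one singular value decomposition, so the mirror descent iteration of \citep{maunu} applies at the same cost per step.

\section{Theory}
\label{sec:theory}

Section~\ref{subsec:family} treats the whole Schatten family. Section~\ref{subsec:nuclear} gives sharper results for the nuclear norm, and Section~\ref{subsec:smooth} treats smoothed penalties.

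\subsection{The Schatten-$p$ Family}
\label{subsec:family}

\begin{theorem}\label{thm:main}
Let $\phi(\sigma)=\lambda\sigma^p$ with $p\in[1,\infty)$ and $\lambda>0$.
\begin{enumerate}[(a)]
\item For $d\ge5$, the plug-in estimator has risk at most $Cn^{-2/d}$ on $\Ball_R^d$.
\item If $p=2$, then $cn^{-1/2}\le\cM_n(\Ball_R^d)\le Cn^{-1/2}$, with $c,C$ independent of $d$.
\item If $p\ne2$, there is a constant $A_p$, depending only on $p$, with the following property. For every $d\ge A_p$ there is $\lambda_0=\lambda_0(p,d)>0$ such that
\[
\cM_n(\Ball_R^d)\ \ge\ c\,n^{-A_p/d}\qquad\text{whenever }\lambda\le\lambda_0R^2.
\]
\end{enumerate}
\end{theorem}

Some restriction on $\lambda$ is necessary. For example, if $p=1$ and $\lambda\ge2R^2$, the product coupling is always optimal. The omitted case $p=\infty$ is unregularized OT, since $\|S_\pi\|_{\op}=1$.

The dichotomy comes from the fact that a Hilbert--Schmidt operator is a function, whereas an operator in a larger Schatten class can be a singular measure. For $p>2$, the optimal plan can live on a set whose codimension is proportional to $d$. Sample pairs miss this set, so the empirical value is too large.

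For $p<2$, the optimal plan has a density, but the \emph{multiplier of the constraint $\pi\ge0$} lies in the dual Schatten class and can be singular. Sample pairs then miss the set where the constraint binds. The empirical program exploits kernels that are nonnegative on the sample and negative elsewhere, so its value is too small. Only $p=2$ rules out both effects.

\subsection{The Nuclear Norm}
\label{subsec:nuclear}

The proximal map of a convex spectral penalty sets small singular values exactly to zero if and only if the penalty has positive slope at zero. This property alone brings back the full curse.

\begin{assumption}\label{assump:kink}
The right derivative $\lambda:=\phi'(0+)$ is positive. We write $\ell:=\phi'(\frac1d+)$, so that $\ell\ge\lambda$.
\end{assumption}

\begin{theorem}\label{thm:kink}
Let Assumption~\ref{assump:kink} hold, let $d\ge6$, and suppose that $\ell<2R^2/d<\ell+\lambda$. Then
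\[
c\,\frac{n^{-2/(d-1)}}{\log^2n}\ \le\ \cM_n(\Sph_R^{d-1})\ \le\ C\,n^{-2/(d-1)}.
\]
Consequently, the lower bound holds for $\cM_n(\Ball_R^d)$ whenever $2R^2/d>\ell$.
\end{theorem}

For the nuclear norm, $\ell=\lambda$. With the usual normalization $R=\sqrt d$, the lower bound on the ball therefore holds for every $\lambda\in(0,2)$ and every $d\geq 6$. The theorem also covers the elastic net $\phi(\sigma)=\lambda\sigma+\lambda'\sigma^2$.

In the proof, an unregularized optimal coupling, suitably reflected, serves as a multiplier for the positivity constraint. This is possible because every coupling has operator norm one, and the operator norm is dual to the nuclear norm. On a family of fine-scale perturbations, $V(\mu,\nu)$ then falls below a known constant by an amount comparable to $W_2^2(\mu,\nu)$.

Maunu \citep{maunu} suggests combining a Schatten penalty with entropy. The next result shows that the nuclear norm destroys the parametric rate of entropic OT.

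\begin{proposition}\label{prop:entropy}
Fix $\lambda,\varepsilon>0$, and replace the penalty in \eqref{eq:V} by $\lambda\|S_\pi\|_{S_1}+\varepsilon\KL(\pi\,|\,\mu\otimes\nu)$. For all sufficiently large $d$ and all $R^2\ge\lambda d$, the minimax risk on $\Ball_R^d$ is at least $c\,n^{-18/(d-1)}$.
\end{proposition}

The effect is not confined to adversarial measures or to the optimal value. Since $\|S_\pi\|_\op=1$, the quantity $\|S_\pi\|_{S_1}$ is the effective rank used in the experiments of \citep{maunu}.

\begin{theorem}\label{thm:gauss}
Let $\mu=\nu=\mathcal N(0,I_d)$ and $\phi(\sigma)=\lambda\sigma$ with $0<\lambda<2$. Every $\pi\in\Pi(\mu,\nu)$ whose objective is at most that of $\mu\otimes\nu$ satisfies
\[
\Tr\mathrm{Cov}_\pi(X,Y)\le 8/\lambda,\qquad \|S_\pi\|_{S_1}\le1+16/\lambda^2.
\]
In contrast, there are $c,C>0$ depending only on $\lambda$ such that, if $Cd\le n\le e^d$, then with probability at least $1-C/n$ every minimizer $\widehat\pi$ for $(\mu_n,\nu_n)$ satisfies
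\[
\Tr\mathrm{Cov}_{\widehat\pi}(X,Y)\ge c\sqrt{d/\log n},\qquad \|S_{\widehat\pi}\|_{S_1}\ge c\sqrt{d/\log n}.
\]
\end{theorem}

\subsection{Smoothed Penalties}
\label{subsec:smooth}

An arbitrarily small uniform change in the function $\phi$ removes the curse.

\begin{assumption}\label{assump:smooth}
The spectral penalty has the form $\phi(\sigma)=\psi(\sigma^2)$, where $\psi'$ is $L$-Lipschitz and $\psi'\ge\kappa>0$ on $[0,1]$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{assump:smooth} hold, and put $C_0=4R^2+2\psi'(1)$ and $B=\sqrt{C_0/\kappa}$. For all $d,n\ge1$ and all $\mu,\nu$ on $\Ball_R^d$,
\[
\E\,|V(\mu_n,\nu_n)-V(\mu,\nu)|\ \le\ \frac{4C_0B+10LB^4}{\sqrt n}.
\]
\end{theorem}

The penalty \eqref{eq:smoothed} satisfies Assumption~\ref{assump:smooth} for every $p\ge1$ and $\delta>0$. For $p=1$ and $\delta\le1$, the bound is at most a universal constant times
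\[
\lambda(1+R^2/\lambda)^2\,\delta^{-3}\,n^{-1/2}.
\]
In this case the solutions also remain approximately low-rank. Comparison with the product coupling gives $\Phi(S_\pi^\circ)\le4R^2$ at a minimizer, and $\phi(\sigma)\ge\frac\lambda3\min(\sigma,\sigma^2/\delta)$. Discarding the singular values of $S_\pi^\circ$ below $\delta$ thus leaves rank at most $12R^2/(\lambda\delta)$, with squared Frobenius error at most $12R^2\delta/\lambda$.

\subsection{Discussion}

Our results are consistent with the exact recovery theorems of \citep{maunu}, which concern well-separated clusters. They show that general statistical guarantees for Schatten OT require either structural assumptions on the marginals or a modified penalty.

We have not determined the sharp constant in the exponent for $p\notin\{1,2\}$. Our $A_p$ diverges as $p\to2$, and for $p>2$ our $\lambda_0$ is exponentially small in $d$. For the nuclear norm on the ball, the gap between the exponents $2/d$ and $2/(d-1)$ remains. We do not treat the nonconvex range $p<1$, or penalties on other affine images of the coupling.

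\section{Conclusion}

The nuclear norm bounds the effective rank of a transport plan, but this does not make the plan or its cost easy to estimate. The positivity constraint can carry all of the statistical difficulty of unregularized OT. Within the Schatten family, only the Frobenius norm avoids the curse of dimensionality. Making the penalty quadratic near zero keeps convexity and approximate low rank, and gives a dimension-free parametric rate.

\appendix

\section{General Lemmas}
\label{app:lemmas}

Let $\Delta(\mu,\mu')=\sup_f|\int f\,d(\mu-\mu')|$, where $f$ ranges over the convex $1$-Lipschitz functions on $\R^d$.

\begin{lemma}[Stability]\label{lem:stab}
For any spectral penalty and measures on $\Ball_R^d$,
\[
|V(\mu,\nu)-V(\mu',\nu')|\le4R\big(\Delta(\mu,\mu')+\Delta(\nu,\nu')\big).
\]
The plug-in risk is at most $Cn^{-2/d}$ on $\Ball_R^d$ for $d\ge5$, and at most $Cn^{-2/(d-1)}$ on $\Sph_R^{d-1}$ for $d\ge6$.
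\end{lemma}

\begin{proof}
The duality theorem for barycentric transport \citep{grst} states that
\[
\inf_{\Pi(\mu,\mu')}\E\big\|X-\E[X'\mid X]\big\|=\sup_f\int f\,d(\mu-\mu'),
\]
with $f$ convex, $1$-Lipschitz and bounded below. Given such a pair $(X,X')$ and $(X,Y)\sim\pi$, make $X'$ and $Y$ conditionally independent given $X$. The operator of $(X',Y)$ is a contraction composed with $S_\pi$, so its penalty is at most $\Phi(S_\pi)$. Moreover,
\[
\E\ip{X'}{Y}=\E\ip{\E[X'\mid X]}{Y}\ge\E\ip XY-R\,\E\big\|X-\E[X'\mid X]\big\|.
\]
The function $\|x\|^2/(2R)$ on $\Ball_R^d$ has a convex $1$-Lipschitz extension. Expanding the cost gives $V(\mu',\nu)\le V(\mu,\nu)+4R\Delta(\mu,\mu')$, and the first claim follows by symmetry.

By \citep{bronshtein}, uniformly bounded and uniformly Lipschitz convex functions on a $k$-dimensional cube have sup-norm metric entropy $O(\epsilon^{-k/2})$. For $k>4$, Dudley's chaining bound then gives $\E\Delta(\mu,\mu_n)\le Cn^{-2/k}$. On the ball, normalize $f(0)=0$ and take $k=d$. The sphere is covered by finitely many smooth images $g([0,1]^{d-1})$. Since $f$ is a supremum of affine functions of slope at most one, $f(g(u))+C\|u\|^2$ is convex for a fixed $C$. So on the sphere we may take $k=d-1$.
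\end{proof}

\begin{lemma}[From bias to risk]\label{lem:bias}
Suppose that a functional $V$ takes values in $[0,H]$ for measures on $\Omega$. If two priors on $(\mu,\nu)$ induce laws of the data at total variation distance at most $v$, then
\[
2\cM_n(\Omega)\ge|\E_1V-\E_0V|-Hv.
\]
In particular, for any $\mu,\nu$ on $\Omega$ and $N=n^3$,
\[
2\cM_n(\Omega)\ge|\E V(\mu_N,\nu_N)-V(\mu,\nu)|-H/n.
\]
\end{lemma}

\begin{proof}
We may assume $\widehat V\in[0,H]$. Then $|\E_1\widehat V-\E_0\widehat V|\le Hv$, while each $|\E_i\widehat V-\E_iV|$ is at most the worst-case risk. For the second claim, compare the fixed pair $(\mu,\nu)$ with the random pair $(\mu_N,\nu_N)$. Conditionally on no index being drawn twice, the data have the same law in both cases. Hence $v\le n^2/N$.
\end{proof}

On $\Ball_R^d$, the product coupling shows that we can take $H=4R^2+\phi(1)$, also when an entropic term is added. Below, a subscript $N$ indicates that a kernel is restricted to the sample and regarded as an operator from $L^2(\nu_N)$ to $L^2(\mu_N)$.

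\begin{lemma}[Sampling a kernel]\label{lem:jensen}
For a bounded kernel $u$ and $1\le a\le2$, we have $\E\|u_N\|_{S_a}^a\le\|u\|_{S_a}^a$.
\end{lemma}

\begin{proof}
First sample only the rows $u_x=u(x,\cdot)$. Let $A=\int u_x\otimes u_x\,d\mu$, and let $\widehat A$ be its empirical version. In an orthonormal eigenbasis $(e_j)$ of $A$, two applications of Jensen's inequality give
\[
\E\Tr\widehat A^{a/2}\le\sum_j\E\ip{e_j}{\widehat Ae_j}^{a/2}\le\sum_j\ip{e_j}{Ae_j}^{a/2}=\|u\|_{S_a}^a.
\]
Now condition on the rows and repeat the argument for the columns.
\end{proof}

For the last lemma, let $1\le p\le2$ and $\varepsilon\ge0$, and let $V$ denote the value for the penalty $\lambda\|S_\pi\|_{S_p}^p+\varepsilon\KL(\pi\,|\,\mu\otimes\nu)$. The objective extends to bounded centered kernels $u$, with no sign condition on $1+u$, by
\[
J(u)=\ip{\cost}{1+u}+\lambda\big(1+\|u\|_{S_p}^p\big)+\varepsilon\int\eta(1+u)\,d(\mu\otimes\nu).
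\]
Here $\eta(z)=z\log z$ for $z>0$, and $\eta(z)=0$ otherwise.

\begin{lemma}[Extrapolation]\label{lem:extra}
Suppose that the cost is bounded, that $h=1+u^\star$ is a bounded optimal density, and that:
\begin{enumerate}[(i)]
\item $(\mu\otimes\nu)(h\le\tau)\le C\tau^{r/2}$ for all $\tau>0$, where $r\ge19$;
\item the function $\theta\mapsto J((1+\theta)u^\star)$ has a negative right derivative at $0$.
\end{enumerate}
Then $\E V(\mu_N,\nu_N)\le V(\mu,\nu)-cN^{-6/r}$ for all large $N$.
\end{lemma}

\begin{proof}
Put $\theta=N^{-6/r}$ and $u=(1+\theta)u^\star$. By (i) and a union bound, with probability at least $1-C/N$ all $N^2$ sample pairs satisfy $h\ge2\theta$. On these pairs, $1+u=(1+\theta)h-\theta\ge\theta$.

Let $\widehat u$ be obtained from $u_N$ by centering its rows and columns. By Hoeffding's inequality, with probability at least $1-C/N$ this changes each entry by at most $C\sqrt{\log N/N}=o(\theta)$. On both events, $1+\widehat u$ is the density of a coupling of $\mu_N$ and $\nu_N$.

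Centering is composition with two orthogonal projections, so $\|\widehat u\|_{S_p}\le\|u_N\|_{S_p}$. It changes the cost and entropy terms by $O(N^{-1/3})$, since $\eta$ has modulus of continuity $O(z\log(1/z))$ on bounded sets. Those two terms are bounded and are unbiased for their population versions. The exceptional events contribute $O(1/N)$, because $V$ is bounded. Lemma~\ref{lem:jensen} now gives
\[
\E V(\mu_N,\nu_N)\le J(u)+CN^{-1/3}.
\]
By (ii), $J(u)\le V(\mu,\nu)-c\theta$. Since $6/r<1/3$, the claim follows.
\end{proof}

\section{Supplementary Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We use the following classical facts \citep{groemer} about $\Sph^{m-1}$, $m\ge3$, with its uniform probability measure.
\begin{itemize}
\item The projection onto harmonics of degree $j$ has kernel $N_jP_j(\ip xy)$, where $N_j$ is their dimension and $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.
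\item For $0\le\rho<1$, the Poisson kernel $\mathsf P_\rho(z,y)=(1-\rho^2)/\|z-\rho y\|^m$ acts on degree $j$ by $\rho^j$.
\item The Funk transform $F$, which averages a function over $\Sph^{m-1}\cap x^\perp$, acts on degree $j$ by $P_j(0)$. This is zero for odd $j$, and $P_{2l}(0)=(-1)^lb_l$, where
\[
b_l=\prod_{i=0}^{l-1}\frac{i+1/2}{i+(m-1)/2}\le C(1+l)^{-(m-2)/2}.
\]
\end{itemize}
We also use Young's inequality for Schatten norms: if $1/p+1/q=1$, then
\begin{equation}\label{eq:young}
\|u\|_{S_p}^p\ge p\ip Gu-(p-1)\|G\|_{S_q}^q.
\end{equation}
For self-adjoint $u$, equality holds at $G=\mathrm{sign}(u)|u|^{p-1}$, defined by functional calculus.

\begin{proof}
Part (a) is in Lemma~\ref{lem:stab}. The upper bound in (b) is Theorem~\ref{thm:smooth} with $L=0$. For the lower bound in (b), take $\nu=\delta_0$ and $\mu$ supported on $\{0,Re_1\}$. Then $V=R^2\mu(\{Re_1\})+\lambda$, so we are estimating a Bernoulli parameter. Part (c) for $p=1$ follows from Theorem~\ref{thm:kink}, with $A_1=6$ and $\lambda_0=1/d$. Both of those theorems are proved independently below.

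It remains to prove (c) for $p\in(1,\infty)\setminus\{2\}$. Let $q$ be the conjugate exponent and $s=\max(p,q)-2>0$. Fix an integer $m$ with $s(m-2)>6$. Put $A_p=19m^2$ and $r=\lfloor d/m^2\rfloor$, so that $r\ge19$ and $18/r\le A_p/d$. By Lemma~\ref{lem:bias}, it suffices to find $\mu,\nu$ with
\begin{equation}\label{eq:goal}
|\E V(\mu_N,\nu_N)-V(\mu,\nu)|\ge cN^{-6/r}.
\end{equation}

\medskip\noindent\textbf{Step 1: A power of the Funk transform has a regular kernel.}
We claim that $F|F|^s$ has a bounded kernel $K(\ip xy)$ with
\begin{equation}\label{eq:K}
|K(\xi)-K(0)|\le C\xi^2\quad(|\xi|\le1),\qquad K(0)=\Tr|F|^{2+s}<\infty.
\end{equation}
Frullani's formula, summed over the factors of $b_l$, gives
\[
-\log b_l=\int_0^\infty(1-e^{-lv})\,\frac{e^{-v/2}-e^{-(m-1)v/2}}{v(1-e^{-v})}\,dv.
\]
This is the Laplace exponent of a subordinator $(Z_t)$. The random variable $\rho=e^{-Z_s/2}$ therefore satisfies $\E\rho^{2l}=b_l^s$. By our choice of $m$,
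\[
\E(1-\rho)^{-3}=\sum_{k\ge0}\binom{k+2}2\E\rho^k<\infty.
\]
Comparing eigenvalues shows that $F|F|^s=\E[F\mathsf P_\rho]$.

The kernel $K_\rho(\ip xy)$ of $F\mathsf P_\rho$ is the average of $\mathsf P_\rho(z,y)$ over unit vectors $z\perp x$. It is nonnegative and even. We have $\|z-\rho y\|^2=(1-\rho)^2+\rho\|z-y\|^2$, and the fraction of such $z$ within distance $v$ of $y$ is at most $Cv^{m-2}$. Summing over dyadic values of $v$ gives $K_\rho\le C/(1-\rho)$.

When $y$ moves along a great circle at unit speed, the $i$th derivative of $\mathsf P_\rho(z,y)$ is bounded by $C(1-\rho)^{-i}\mathsf P_\rho(z,y)$ for $i\le2$. Thus $\vartheta\mapsto K_\rho(\sin\vartheta)$ is even, with second derivative bounded by $C(1-\rho)^{-3}$. It follows that $|K_\rho(\xi)-K_\rho(0)|\le C(1-\rho)^{-3}\xi^2$. Taking $K=\E K_\rho$ proves boundedness and the first part of \eqref{eq:K}. The second part follows by taking expectations in $K_\rho(0)=\sum_jN_jP_j(0)^2\rho^j$.

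\medskip\noindent\textbf{Step 2: The measures.}
Let both marginals be uniform on $(\Sph^{m-1})^r$, and define
\[
w(x,y)=\sum_{i=1}^r\ip{x_i}{y_i}^2,\qquad T=F^{\otimes r},\qquad \cK(x,y)=\prod_{i=1}^rK(\ip{x_i}{y_i}).
\]
Then $T$ is the operator of a coupling $\pi_0$ supported on $\{w=0\}$, and $\cK=T|T|^s$. By \eqref{eq:K}, there is $M>0$ with
\begin{equation}\label{eq:KK}
|\cK-\cK_0|\le Mw,\qquad\text{where }\ \cK_0:=K(0)^r=\Tr|T|^{2+s}.
\end{equation}
Under the product measure, the variables $\ip{x_i}{y_i}$ are independent with bounded densities. Hence
\begin{equation}\label{eq:smallball}
\Pr(w\le\tau)\le C\tau^{r/2}.
\end{equation}

The map $\iota(x)=(x_ix_i^\top)_{i\le r}$ takes values in $\R^{rm^2}\subset\R^d$ and satisfies $\ip{\iota(x)}{\iota(y)}=w(x,y)$. For $\gamma>0$, embed the source by $\sqrt{\gamma/2}\,\iota$ and the target by $\mp\sqrt{\gamma/2}\,\iota$. The squared distance is then $\gamma r\pm\gamma w$, and both measures lie in the ball of squared radius $\gamma r/2$. By Section~\ref{subsec:spectral}, we may work on $(\Sph^{m-1})^r$, and we drop the constant $\gamma r$. In both cases below, $\gamma/\lambda$ depends only on $p$ and $d$, so we can take $\lambda_0=2\lambda/(\gamma r)$.

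\medskip\noindent\textbf{Step 3: For $p>2$, the empirical value is too large.}
Use the cost $\gamma w$ with $\gamma=2\lambda pM$. Here $2+s=p$, and the coupling $\pi_0$ gives $V(\mu,\nu)\le\lambda\cK_0$. For any empirical coupling density $h$, \eqref{eq:young} and \eqref{eq:KK} give
\[
\gamma\ip{w_N}h+\lambda\|h\|_{S_p}^p\ \ge\ \lambda pM\ip{w_N}h+\lambda p\cK_0-\lambda(p-1)\|\cK_N\|_{S_q}^q.
\]
Since $q<2$, Lemma~\ref{lem:jensen} yields $\E\|\cK_N\|_{S_q}^q\le\Tr|T|^{(p-1)q}=\cK_0$. By \eqref{eq:smallball}, every entry of $w_N$ is at least $N^{-6/r}$ with probability at least $1-C/N$. Therefore
\[
\E V(\mu_N,\nu_N)\ge\lambda\cK_0+cN^{-6/r},
\]
which proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: For $1<p<2$, a plan whose multiplier is singular.}
Now $2+s=q$. For small $\epsilon>0$, define
\[
h=bw+\epsilon(\cK-\cK_0),\qquad b=\frac mr\big(1+\epsilon(\cK_0-1)\big).
\]
The rows and columns of $w$ have mean $r/m$, and those of $\cK$ have mean $1$. Hence those of $h$ have mean $1$. For small $\epsilon$, \eqref{eq:KK} gives $h\ge\frac m{2r}w$. Thus $h$ is a bounded coupling density, and \eqref{eq:smallball} gives condition (i) of Lemma~\ref{lem:extra}.

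Let $E$ be the projection onto the span of the degree-two harmonics in a single variable $x_i$, $i\le r$. Then $w=r/m+aE$ for some $a>0$, and $T=-b_1$ on the range of $E$. On that range, $u^\star=h-1$ has eigenvalue $\zeta=ba-\epsilon b_1^{q-1}$, which is positive for small $\epsilon$. On the orthogonal complement of this range and the constants, $u^\star=\epsilon T|T|^{q-2}$. In particular, $u^\star\in S_p$. Since $(p-1)(q-1)=1$,
\[
G:=\mathrm{sign}(u^\star)|u^\star|^{p-1}=\epsilon^{p-1}T^\circ+\beta E,\qquad \beta=\zeta^{p-1}+\epsilon^{p-1}b_1>0.
\]
Use the cost $-\gamma w$ with $\gamma=\lambda p\beta/a$. Up to an additive constant, \eqref{eq:young} gives, for centered $u\in S_p$,
\begin{equation}\label{eq:Jlow}
J(u)=\lambda\|u\|_{S_p}^p-\lambda p\beta\ip Eu\ \ge\ \lambda p\epsilon^{p-1}\ip{T^\circ}u-\lambda(p-1)\|G\|_{S_q}^q,
\end{equation}
with equality at $u^\star$.

If $1+u\ge0$, then $1+\ip{T^\circ}u=\ip T{1+u}\ge0$. Indeed, $T\mathsf P_\rho^{\otimes r}$ has a bounded nonnegative kernel and converges to $T$ in $S_q$ as $\rho\uparrow1$. On the other hand, $w$ has finite rank, so $\ip Tw=\int w\,d\pi_0=0$. Also $\ip T\cK=\cK_0$. Hence $\ip Th=0$, that is, $\ip{T^\circ}{u^\star}=-1$. By \eqref{eq:Jlow}, $h$ is optimal.

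Finally,
\[
\frac d{d\theta}J((1+\theta)u^\star)\Big|_{\theta=0}=\lambda p\ip{G-\beta E}{u^\star}=-\lambda p\epsilon^{p-1}<0.
\]
Lemma~\ref{lem:extra}, with no entropic term, proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kink}}

\begin{proof}
The upper bound is in Lemma~\ref{lem:stab}. The claim about the ball follows because it contains a sphere of admissible radius. For the lower bound, rescale the points to the unit sphere, so that the cost is $2R^2(1-\ip xy)$. Write $\gamma=2R^2/d=\ell+\alpha$, where $0<\alpha<\lambda$.

Let $\cG$ be the group of signed permutation matrices. We use only finitely supported $\cG$-invariant measures $\mu,\nu$. They are symmetric under $x\mapsto-x$, and they have mean zero and covariance $I/d$. Thus $Uz=\sqrt d\ip z\cdot$ and $Wz=\sqrt d\ip z\cdot$ define isometries from $\R^d$ into $L^2(\mu)$ and $L^2(\nu)$, respectively. For a coupling $\pi$, put
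\[
t=d\,\E_\pi\ip xy=\ip{S_\pi^\circ}{UW^*},\qquad k=\|S_\pi^\circ\|_{S_1}.
\]
With $V_0=2R^2-\gamma+\phi(1)+d\phi(1/d)$, we have
\begin{equation}\label{eq:D}
D(\mu,\nu):=V_0-V(\mu,\nu)=\max_\pi\big\{\gamma(t-1)-\Phi(S_\pi^\circ)+d\phi(1/d)\big\}.
\end{equation}

\medskip\noindent\textbf{Step 1: An unregularized plan gives a dual certificate.}
Let $\omega=W_2(\mu,\nu)$. We show that
\begin{equation}\label{eq:Dup}
D(\mu,\nu)\le C\omega^2.
\end{equation}
Take an optimal $\pi$ in \eqref{eq:D}. Comparison with the product coupling gives $\lambda k\le\Phi(S^\circ_\pi)\le\gamma t\le\gamma d$, so $k\le C$.

The function $\phi(\sigma)-\lambda\sigma$ is nonnegative and convex, with right slope $\ell-\lambda\ge0$ at $1/d$. Apply its tangent-line bound to the $d$ largest singular values of $S_\pi^\circ$, whose sum is at least $t$. This gives
\[
\Phi(S_\pi^\circ)-d\phi(1/d)\ge\lambda(k-1)+(\ell-\lambda)(t-1),
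\]
and hence $D\le(\lambda+\alpha)t-\alpha-\lambda k$.

Let $(x,y')$ be an optimal pair for $W_2(\mu,\nu)$, with law made $\cG$-invariant by averaging. Let $Q$ be the operator of $(x,-y')$, which is also a coupling of $\mu$ and $\nu$. Both densities are nonnegative, so $1+\ip{S_\pi^\circ}{Q^\circ}=\ip{S_\pi}Q\ge0$. Therefore
\begin{equation}\label{eq:cert}
D\le\ip{S_\pi^\circ}{Z}-\lambda k\le k\big(\|Z\|_\op-\lambda\big),\qquad Z=(\lambda+\alpha)UW^*+\alpha Q^\circ.
\end{equation}

The matrix $\E[xy'^\top]$ commutes with $\cG$, so it is scalar. It follows that $U^*QW=-(1-\omega^2/2)I$. Also $(QW+U)z=\sqrt d\ip z{x-\E[y'\mid x]}$, so $\|QW+U\|_\op\le\sqrt d\,\omega$. In the same way, $\|Q^*U+W\|_\op\le\sqrt d\,\omega$. Split $Z$ into blocks using the ranges of $U,W$ and their orthogonal complements. Then
\[
\|Z\|_\op\le\left\|\begin{pmatrix}\lambda+\alpha\omega^2/2&\alpha\sqrt d\,\omega\\ \alpha\sqrt d\,\omega&\alpha\end{pmatrix}\right\|_\op\le\lambda+\frac{\alpha\omega^2}2+\frac{\alpha^2d\,\omega^2}{\lambda-\alpha}.
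\]
Together with \eqref{eq:cert}, this proves \eqref{eq:Dup}.

\medskip\noindent\textbf{Step 2: A fine-scale family.}
Fix a closed spherical cap whose images under distinct elements of $\cG$ are disjoint. Put $\rho=c\,n^{-1/(d-1)}$ with $c$ small. Choose $n$ pairs $(z_i,z_i')$ in the cap such that $\|z_i-z_i'\|=\rho$ and all points in their orbits are at mutual distance at least $\rho$. For $\theta\in[-1,1]^n$, let $\mu_\theta$ be the average over $\cG$ of
\[
\frac1n\sum_{i=1}^n\Big(\frac{1+\theta_i}2\delta_{z_i}+\frac{1-\theta_i}2\delta_{z_i'}\Big).
\]
Put $\nu=\mu_0$ and $\bar\theta=\frac1n\sum_i|\theta_i|$. Moving mass within pairs shows that $W_2^2(\mu_\theta,\nu)\le\rho^2\bar\theta/2$.

\medskip\noindent\textbf{Step 3: A coupling of rank $d+1$ detects the fine scale.}
Let $f$ equal $\frac{\rho^2}4\mathrm{sign}(\theta_i)$ on the orbit of $z_i$, and the negative of this on the orbit of $z_i'$. On the support of $\nu$, the function $f$ is even and satisfies $f(x)-f(y)\le\frac12\|x-y\|^2$. Moreover, $\int f\,d(\mu_\theta-\nu)=\rho^2\bar\theta/4$. Define
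\[
h(x,y)=1+e^{f(x)-f(y)}\ip xy.
\]
This kernel is nonnegative, because
\[
-\ip xy=1-\tfrac12\|x+y\|^2\le e^{-\|x+y\|^2/2}\le e^{f(-y)-f(x)}=e^{f(y)-f(x)}.
\]
By $\cG$-invariance, it is a coupling density for $(\mu_\theta,\nu)$, and $h-1$ has exactly $d$ nonzero singular values, all equal to $k/d$. The same invariance gives
\[
t=\int e^fd\mu_\theta\int e^{-f}d\nu,\qquad k=\Big(\int e^{2f}d\mu_\theta\int e^{-2f}d\nu\Big)^{1/2}.
\]
Jensen's inequality gives $t\ge1+\rho^2\bar\theta/4$. The variances of $e^{\pm f}$ are $O(\rho^4)$, so $0\le k-t\le C\rho^4$. Finally, $0\le k-1\le C\rho^2$, so for large $n$,
\[
d\phi(k/d)-d\phi(1/d)\le(\ell+\alpha/2)(k-1).
\]
Substituting into \eqref{eq:D} yields $D\ge\frac\alpha2(t-1)-C\rho^4$. Combined with Steps 1 and 2, this gives, uniformly in $\theta$,
\begin{equation}\label{eq:twosided}
c_1\rho^2\bar\theta-C_1\rho^4\ \le\ D(\mu_\theta,\nu)\ \le\ C_1\rho^2\bar\theta.
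\end{equation}

\medskip\noindent\textbf{Step 4: Moment matching.}
Let $m=\lceil\log n\rceil$ and $\tau=\epsilon/m^2$, where $\epsilon>0$ is a small constant. By Bernstein's inequality, a polynomial $P$ of degree at most $m$ that is bounded by one on $[-1,1]$ has $|P''|\le Cm^2$ on $[-\frac12,\frac12]$. The functional
\[
P\mapsto\tfrac12\big(P(\tau)+P(-\tau)\big)-P(0)
\]
on these polynomials therefore has norm at most $C\tau^2m^2=C\epsilon\tau$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\chi=\chi_+-\chi_-$ on $[-1,1]$ of total variation at most $C\epsilon\tau$. The positive measures
\[
\delta_0+\chi_+\qquad\text{and}\qquad\tfrac12(\delta_\tau+\delta_{-\tau})+\chi_-
\]
have the same moments up to order $m$, and their common mass lies in $[1,2]$. Normalize them to probability laws $\Lambda_0$ and $\Lambda_1$.

Under prior $j$, draw the $\theta_i$ independently from $\Lambda_j$. Then $\E_0\bar\theta\le C\epsilon\tau$ and $\E_1\bar\theta\ge\tau/2$. For small fixed $\epsilon$ and large $n$, \eqref{eq:twosided} gives
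\[
\E_1D-\E_0D\ge c\rho^2/\log^2n.
\]

To sample from $\mu_\theta$, one draws a uniform index $i$, chooses $z_i$ or $z_i'$ with probabilities $(1\pm\theta_i)/2$, and applies a uniform element of $\cG$. Condition on the indices. If none occurs more than $m$ times, the law of the data depends only on the first $m$ moments of the prior. The samples from $\nu$ do not depend on $\theta$. Thus the two laws of the data are at total variation distance at most
\[
n\binom n{m+1}n^{-(m+1)}\le\frac n{(m+1)!}\le n^{-2}
\]
for large $n$. Lemma~\ref{lem:bias} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:entropy}}

\begin{proof}
Take both marginals uniform on $\Sph^{d-1}$. Let $E=d\ip xy$ be the projection onto linear functions, and put $u^\star=E/d$ and $h=1+u^\star$. Expand
\[
\log h(x,y)=a_0+a_1E(x,y)+H(x,y),
\]
where $H$ acts only on harmonics of degree at least two. Then $a_1=\ip{\log h}{u^\star}\geq0$, and both $a_1$ and $\|H\|_\op$ are at most $\|\log h\|_{L^2}$. This norm tends to zero as $d\to\infty$, since $\xi=\ip xy$ has density proportional to $(1-\xi^2)^{(d-3)/2}$.

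Take $d\ge20$ so large that $\varepsilon\|\log h\|_{L^2}\le\lambda/2$, and put $\gamma=3\lambda/2+\varepsilon a_1\le2\lambda$. Scale the sphere to squared radius $\gamma d/2\le\lambda d$. The cost is then a constant minus $\gamma E$.

Let $Qg(x)=g(-x)$. Every trace-class coupling density $1+u$ satisfies $\ip{Q^\circ}u\ge-1$. To see this, pair it with the positive kernel $Q\mathsf P_\rho$, which converges strongly to $Q$ as $\rho\uparrow1$. Nonnegativity of relative entropy gives $\int\eta(1+u)\ge\ip{\log h}{1+u}$. Hence, up to an additive constant,
\begin{align*}
J(u)&\ge\lambda\|u\|_{S_1}-\ip{\tfrac{3\lambda}2E-\varepsilon H}u\\
&\ge\lambda\|u\|_{S_1}-\ip{\tfrac{3\lambda}2E+\tfrac\lambda2Q^\circ-\varepsilon H}u-\tfrac\lambda2\ \ge\ -\tfrac\lambda2.
\end{align*}
The last step holds because the operator in the pairing equals $\lambda$ on linear functions and has norm at most $\lambda$ on their complement. All three inequalities are equalities at $u^\star$, so $h$ is optimal.

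The derivative of $J((1+\theta)u^\star)$ at $0$ is $-\gamma+\lambda+\varepsilon a_1=-\lambda/2$. Here we may differentiate under the integral, since $|\eta(h+v)-\eta(h)|\le C|v|(1+|\log h|)$ for $0<h\le2$ and $|v|\le1$. Finally, $\Pr(h\le\tau)\le C\tau^{(d-1)/2}$. Apply Lemma~\ref{lem:extra} with $r=d-1$, followed by Lemma~\ref{lem:bias}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Write $t=\Tr\mathrm{Cov}_\pi(X,Y)$ and $k=\|S_\pi^\circ\|_{S_1}$. For any marginals, the objective of $\pi$ equals that of the product coupling minus $(2t-\lambda k)$.

\medskip\noindent\textbf{Step 1: The population problem.}
For $0<s<1$, let $Q$ be the operator of the Gaussian coupling with cross-covariance $-sI$. Its kernel is positive and square integrable. By Mehler's formula, it acts on Hermite polynomials of degree $j$ by $(-s)^j$. Thus, when $k<\infty$,
\[
0\le\ip{S_\pi}Q\le1-st+s^2k.
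\]
Taking $s=\lambda/4$ gives $t\le4/\lambda+\lambda k/4$. If $\lambda k\le2t$, it follows that $t\le8/\lambda$ and $k\le16/\lambda^2$.

\medskip\noindent\textbf{Step 2: The empirical problem.}
Fix $\epsilon\in(0,1)$ with $2(1-\epsilon)^2>\lambda(1+\epsilon)$. Let $\bar x_i,\bar y_j$ be the centered samples, with covariance matrices $\Sigma_x,\Sigma_y$. For $n\ge Cd$, both spectra lie in $[1-\epsilon,1+\epsilon]$ with probability at least $1-Ce^{-cn}$. Bernstein's inequality gives
\[
\Pr\big(|\ip{\bar x_i}{\bar y_j}|>v\big)\le2e^{-c\min(v^2/d,\,v)};
\]
see \citep{vershynin} for both facts. Since $\log n\le d$, with probability at least $1-C/n$ all these inner products are bounded by $M=C\sqrt{d\log n}$.

On these events, $h_{ij}=1+\ip{\bar x_i}{\bar y_j}/M$ is an empirical coupling density, with
\[
t=\frac{\Tr(\Sigma_x\Sigma_y)}M\ge\frac{(1-\epsilon)^2d}M,\qquad k=\frac{\|\Sigma_x^{1/2}\Sigma_y^{1/2}\|_{S_1}}M\le\frac{(1+\epsilon)d}M.
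\]
Every minimizer therefore has $2t\ge2t-\lambda k\ge cd/M$. The kernel $\ip{\bar x_i}{\bar y_j}$ has operator norm at most $1+\epsilon$, so every empirical coupling has $t\le(1+\epsilon)k$. This proves both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
It suffices to treat finitely supported measures. Indeed, by Lemma~\ref{lem:stab}, moving all points to an $\epsilon$-net of $\Ball_R^d$ changes the population and empirical values by at most $8R\epsilon$, and we can let $\epsilon\to0$.

Extend $\psi$ to $[0,\infty)$ with constant derivative beyond $1$. Then $\phi$ remains convex and $\psi'$ remains $L$-Lipschitz. For a kernel $h$ with rows $h_x\in L^2(\nu)$, put
\[
A=\int h_x\otimes h_x\,d\mu,\qquad J_\mu(h)=\ip\cost h+\Tr\psi(A).
\]
The function $J_\mu$ is convex and differentiable \citep{lewis}. Its gradient is $\cost+G$, where $G=2h\,\psi'(h^*h)=2\psi'(hh^*)\,h$ has rows $G_x=2\psi'(A)h_x$. We also use the standard inequality $\|\psi'(A)-\psi'(A')\|_{S_2}\le L\|A-A'\|_{S_2}$ for positive semidefinite matrices.

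\medskip\noindent\textbf{Step 1: Bounds on the potentials and rows.}
Let $h$ be optimal. The KKT conditions give $f,g$ with
\begin{equation}\label{eq:kkt}
\cost(x,y)+G(x,y)\ge f(x)+g(y),\qquad\text{with equality where }h>0.
\end{equation}
We have $\int f\,d\mu+\int g\,d\nu=\ip{\cost+G}h\ge0$, so we may shift $f$ and $g$ to make both means nonnegative. Since $h$ and $h^*$ fix constants, every row and column of $G$ has mean $2\psi'(1)$. Averaging \eqref{eq:kkt} in either variable gives $f\le C_0$ and $g\le C_0$. Averaging instead against $h_x$ gives
\[
f(x)=\ip{\cost_x+G_x-g}{h_x}\ge2\ip{h_x}{\psi'(A)h_x}-C_0.
\]
The same argument applies to columns. Hence
\begin{equation}\label{eq:apriori}
\|g\|_\infty\le C_0,\qquad\ip{h_x}{\psi'(A)h_x}\le C_0,\qquad\|h_x\|_{L^2(\nu)}\le B.
\end{equation}
These bounds hold for every pair of finitely supported marginals.

\medskip\noindent\textbf{Step 2: Sampling one marginal.}
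Restrict $h$ to the sampled rows, and put
\[
A_n=\int h_x\otimes h_x\,d\mu_n,\qquad e=\int h_x\,d\mu_n-1.
\]
By \eqref{eq:apriori}, $\E\|A_n-A\|_{S_2}^2\le B^4/n$ and $\E\|e\|_{L^2(\nu)}^2\le B^2/n$.

Let $\widehat h$ be optimal for $(\mu_n,\nu)$, with corresponding $\widehat G,\widehat f,\widehat g$. All rows of $h$ and $\widehat h$ integrate to one. Convexity and the conditions \eqref{eq:kkt} for $\widehat h$ give
\[
J_{\mu_n}(h)-J_{\mu_n}(\widehat h)\ge\ip{\cost+\widehat G}{h-\widehat h}\ge\ip{\widehat g}e\ge-C_0\|e\|.
\]
In the other direction, the gradient of $J_{\mu_n}$ at $h$ has rows $\cost_x+2\psi'(A_n)h_x$. Each is within $2LB\|A_n-A\|_{S_2}$ of $\cost_x+G_x$, and $\|\widehat h_x-h_x\|\le2B$. Convexity and the conditions \eqref{eq:kkt} for $h$ therefore give
\[
J_{\mu_n}(\widehat h)-J_{\mu_n}(h)\ge-\ip ge-4LB^2\|A_n-A\|_{S_2}.
\]
Combining the two inequalities,
\[
\E|V(\mu_n,\nu)-J_{\mu_n}(h)|\le\frac{C_0B+4LB^4}{\sqrt n}.
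\]

By Taylor's formula, $J_{\mu_n}(h)-V(\mu,\nu)$ is within $\frac L2\|A_n-A\|_{S_2}^2$ of
\[
\int\big(\ip{\cost_x}{h_x}+\ip{h_x}{\psi'(A)h_x}\big)\,d(\mu_n-\mu).
\]
The integrand lies in $[0,2C_0]$, so this integral has expected absolute value at most $C_0/\sqrt n$. Since $B\ge1$, we conclude that
\[
\E|V(\mu_n,\nu)-V(\mu,\nu)|\le\frac{2C_0B+5LB^4}{\sqrt n}.
\]

\medskip\noindent\textbf{Step 3: Sampling the other marginal.}
The last bound is uniform over the marginals. Condition on $\mu_n$, and apply it to the pair $(\mu_n,\nu)$ with the two variables exchanged. The triangle inequality completes the proof.
\end{proof}

\end{document}
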